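# On the Isoperimetry and Sampling of Interpolating Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Guess & Check draws networks from the initialization distribution until one fits the training set. It separates the bias of an architecture from that of its optimizer, but in general it takes exponential time. We show that moderate width removes this cost. Suppose a Gaussian network fits the data with unit margin with probability $e^{-D}$. Once the width exceeds a polynomial in $D$, the non-convex set of interpolating weights satisfies a dimension-free isoperimetric inequality, up to an exponentially small additive term. A gradient-free algorithm then reproduces the output distribution of Guess & Check to high accuracy with $\widetilde O(D^4)$ checks. For deep ReLU networks and multi-head attention on data with constant kernel margin, the width and the number of checks are both polylogarithmic in the sample size. For two-layer tanh networks, width $\widetilde O(D^2)$ suffices, and under a standard cryptographic assumption width $D^{2-\epsilon}$ does not.

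## 1 Introduction

The *volume hypothesis* holds that networks generalize because most weights that fit the training set also predict well (Valle-Pérez et al., 2019; Mingard et al., 2021; Chiang et al., 2023; Pakman et al., 2026). Its central object is the initialization distribution conditioned on zero training error. Guess & Check (G&C) samples this distribution by rejection.

The statistical and computational costs of G&C are far apart. If a random network agrees with the teacher with probability $p$, then $O(\log(1/p))$ examples suffice for generalization, while the bound on the number of guesses is $1/p$ (Buzaglo et al., 2024). Experiments have therefore relied on very small training sets, Gaussian-process surrogates, or Markov chains without guarantees. Can the running time also be made polynomial in the logarithm of the volume? The set to be sampled is non-convex and exponentially small, and we know of no earlier guarantee for a nonlinear network in which all layers are sampled.

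We answer this question for wide networks, with the volume measured at a positive margin. The starting point is the analysis of multi-head attention by Deora et al. (2024), which builds on Taheri and Thrampoulidis (2023). There, $H$ heads give curvature of order $1/\sqrt H$, so the loss is almost quasi-convex on *short segments*, regardless of the number of examples. The required width then depends only on the distance to a target of small loss.

Sampling appears to be out of reach of this idea, because two typical samples are very far apart. However, a Gaussian measure can be decomposed into one-dimensional needles, and each needle is concentrated on a short segment. A set of mass $e^{-D}$ then acts like a target at distance $\sqrt D$.

**Contributions.** Section 3 formulates near-convexity on short segments in terms of margins and verifies it for three architectures, including non-smooth deep ReLU networks.

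Section 4 derives from this property an isoperimetric inequality for the interpolating set (Theorem 1). It also gives algorithms that sample the set and estimate its volume without a warm start (Theorem 2).

Section 5 shows that $D\lesssim\log(n)/\gamma^2$ for $n$ examples with kernel margin $\gamma$, which gives the polylogarithmic bounds. It also shows that the two-layer width requirement has the optimal exponent (Theorem 3). Section 6 outlines the argument, and the appendices contain full proofs.

**Related work.** Theisen et al. (2021) sample interpolators of linear and random-feature models, where the set is convex. Results for networks concern smooth likelihoods. Hron et al. (2022) treat the infinite-width limit. McDonald and Barron (2024) need $\Omega((\beta n)^2)$ parameters at inverse temperature $\beta$, whereas G&C has $\beta=\infty$.

The closest result is by Tiwary et al. (2026). For cross-entropy and bounded smooth activations, they prove log-Sobolev inequalities at width $m\gg n^2$ with two layers, and on a high-probability domain at $m\gg n^3$ with more layers. Their inequalities have no additive term, unlike ours. Ours covers hard constraints and ReLU, and under a margin it needs exponentially less width in $n$. It also covers probit posteriors (Remark 2).

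Chandrasekaran et al. (2010) proved isoperimetry for star-shaped bodies by cutting them into needles, and we borrow their observation that a needle meeting the kernel sees a convex set. Our sets need not be star-shaped or connected. Our walk is a Gaussian version of the proximal and In-and-Out samplers (Lee et al., 2021; Kook et al., 2024), run over nested levels as in subset simulation (Au and Beck, 2001). Vempala and Wibisono (2026) show that In-and-Out samples non-convex bodies from a warm start, assuming isoperimetry and volume growth. Our main task is to prove such properties for networks.

## 2 Preliminaries

**Notation.** Let $\mu$ be the standard Gaussian measure on the parameters $\theta\in\mathbb R^P$, $P\ge2$. The symbol $\lesssim$ hides absolute constants, and $\lesssim_L$ allows dependence on $L$. The notation $\widetilde O$ hides polylogarithmic factors in the problem parameters, including the sample size $n$ and the inverse accuracy $1/\delta$. Our algorithms use real arithmetic and exact Gaussian draws.

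**Models.** We consider three models $f(\theta;x)$.

- *Two-layer network.* For $\|x\|\le1$, let $f=m^{-1/2}\sum_{j\le m}\tanh\langle w_j,x\rangle$.
- *Multi-head attention*, as in Deora et al. (2024). The input $X\in\mathbb R^{T\times d}$ has rows of norm at most one, and
$$f=H^{-1/2}\sum_{j\le H}\langle U_j,\operatorname{softmax}(XW_jX^\top)X\rangle .$$
- *Deep ReLU network* with $L$ hidden layers of width $m$. For $\|x\|=1$, let
$$h^0=x,\qquad z^l=W^lh^{l-1},\qquad h^l=\sqrt{2/m}\,(z^l)_+,\qquad f=\langle a,h^L\rangle .$$

All displayed weights are part of $\theta$.

**Sampling.** Given data $(x_i,y_i)_{i\le n}$ with $y_i\in\{\pm1\}$, define
$$M(\theta)=\min_i y_if(\theta;x_i),\qquad V_b=\{M\ge b\},\qquad p_b=\mu(V_b),\qquad \pi_b=\mu(\cdot\mid V_b).$$
A *check* is one evaluation of $M$. G&C returns a sample of $\pi_0$ after $1/p_0$ checks on average. Ties count as correct. They have prior probability at most $nL2^{-m}$ for the ReLU network, which is negligible at our widths.

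## 3 Curvature bounds for the margin

Deora et al. (2024) show that the loss on a short segment exceeds its endpoint values by at most a constant factor. A multiplicative bound on an exponentially tailed loss corresponds to an additive bound on margins. Property P1 below is the version that we need for hard constraints.

**Definition 1 (Flat model).** A continuous function $M$ is *flat* with parameters $(\kappa,G,B,r)$ if there is a closed set $A$ with $\mu(A)\ge1/2$ such that every $\theta_0\in A$ has the following properties.

**P1. Near-concavity.** For all $\theta,\theta'$ within distance $r$ of $\theta_0$ and all $u\in[0,1]$,
$$M((1-u)\theta+u\theta')\ge(1-u)M(\theta)+uM(\theta')-\kappa u(1-u)\big(1+\|\theta-\theta'\|^2\big).$$

**P2. Lipschitz bound.** $M$ is $G$-Lipschitz on the same ball.

**P3. Output bound.** $M(\theta_0)\ge-B$.

Properties P1 and P2 are preserved under minima, so they do not deteriorate as constraints are added.

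**Proposition 1 (Model bounds).** Let $r\ge1$, with $r^2$ at most the width $m$ or $H$. The three models are flat with the following parameters.

- Two-layer: $\kappa=m^{-1/2}$, $G=1$, and $B\lesssim\sqrt{\log 2n}$.
- Attention: $\kappa\lesssim\sqrt{T/H}\,(\sqrt{Td}+\sqrt{\log 2H}+r)$, $G\lesssim T\sqrt d$, and $B\lesssim\sqrt{T\log 2n}$.
- Deep ReLU, provided $m\gtrsim_L\log^3(2nm)$: $\kappa\lesssim_L(r^2/m)^{1/6}\sqrt{\log(2nm)}$, $G\lesssim_L1+\kappa$, and $B\lesssim\sqrt{\log 2n}$.

## 4 Main results

The results of this section hold for any function $M$ that satisfies the next assumption. The parameter $\Lambda$ controls accuracy.

**Assumption 1 (Volume and curvature).** The numbers $D,\Lambda,B$ are positive integers and $G\ge1$. The function $M$ is flat with radius $r=12\sqrt{D+\Lambda}$, and
$$p_1\ge2e^{-D},\qquad 1000\,\kappa\,(D+\Lambda)\Lambda\le1. \tag{1}$$

Unit margin is a normalization. For another margin $b>0$, apply the results to $M/b$.

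### 4.1 Isoperimetric bounds

**Theorem 1 (Isoperimetry).** Under Assumption 1, let $b\le0$ and $s\in(0,1]$. Every measurable partition $V_b=S_1\cup S_2\cup S_3$ with $\operatorname{dist}(S_1,S_2)\ge s$ satisfies
$$\pi_b(S_3)\ge\frac s7\Big(\min\{\pi_b(S_1),\pi_b(S_2)\}-e^{-\Lambda}\Big).$$
Moreover, every measurable union of path components of $V_b$ has $\pi_b$-mass at most $e^{-\Lambda}$ or at least $1-e^{-\Lambda}$.

Apart from the constant and the additive term, this is the inequality satisfied by a Gaussian restricted to a convex set. For ReLU networks, $V_0$ is semialgebraic and has finitely many path components. If $\Lambda\ge2$, one of them therefore carries mass at least $1-e^{-\Lambda}$.

### 4.2 Sampling bounds

Set
$$\Delta=\frac1{8D},\qquad \alpha=\frac1{32\,GD\sqrt{D+\Lambda}},\qquad K=\Big\lceil\frac{2^{15}\Lambda}{\alpha^2}\Big\rceil,\qquad R=\lceil e^{\Lambda/2}\rceil .$$
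A *guess near* $\theta$ is the point $\cos\alpha\,\theta+\sin\alpha\,Z$, with a fresh $Z\sim\mu$.

A *step at level $b$* does nothing with probability $1/2$. Otherwise it draws one guess $Y$ near the current point, draws guesses near $Y$ until one lies in $V_b$, and moves there.

**Algorithm (Local Guess & Check).**

1. Draw $\theta\sim\mu$ until $M(\theta)\ge-B$.
2. For $b=-B,-B+\Delta,\dots,-\Delta$: while $M(\theta)<b+\Delta$, perform a round of $K$ steps at level $b$.
3. Return $\theta$.

The algorithm reports failure if a level needs more than $2\Lambda$ rounds, or if a step needs more than $R$ checks.

**Theorem 2 (Sampling and volume).** There is an absolute constant $C$ with the following property. Let $\delta\in(0,1)$, and let Assumption 1 hold with $\Lambda\ge C\log(2BGD/\delta)$. Then the output of Local Guess & Check is within total variation distance $\delta$ of $\pi_0$. Its expected number of checks is
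$$O\big(BG^2D^3(D+\Lambda)\Lambda^2\big).$$
With $O(B^2D^2/\delta^2)$ times as many checks, one can estimate $p_0$ within a factor $1\pm\delta$ with probability at least $3/4$.

The number of parameters does not appear in these bounds, and the sampling cost is polylogarithmic in $1/\delta$.

## 5 Application to neural networks

Substituting Proposition 1 into (1) gives the following. It requires no assumption on the data beyond the normalization of the inputs and the volume bound.

**Corollary 1.** If $p_1\ge2e^{-D}$, the conclusions of Theorems 1 and 2 hold with a logarithmic $\Lambda$ at all widths above the following thresholds. Here $L$ and $T$ are fixed.

| Model | Sufficient width | Checks per sample |
|---|---|---|
| Two-layer | $\widetilde O(D^2)$ | $\widetilde O(D^4)$ |
| Attention | $\widetilde O(D^3+dD^2)$ | $\widetilde O(dD^4)$ |
| Deep ReLU | $\widetilde O(D^7)$ | $\widetilde O(D^4)$ |

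### 5.1 A primitive condition for the volume bound

The attention and ReLU models have the form $f=\langle a,\phi_W(x)\rangle$, where $a$ is the last layer. Let $\mathcal K(x,x')$ be the infinite-width limit of $\langle\phi_W(x),\phi_W(x')\rangle$. The *kernel margin* $\gamma$ is the hard margin of the data for this kernel:
$$\gamma^2=\min_{q\ge0,\ \sum_iq_i=1}\ \sum_{i,j}q_iq_jy_iy_j\,\mathcal K(x_i,x_j).$$

**Proposition 2 (Margin implies volume).** Suppose $\gamma>0$ and the width is $\gtrsim_{L,T}\log(2n)/\gamma^4$. Then $p_1\ge2e^{-D}$ for some $D\lesssim_{L,T}\log(2n)/\gamma^2$.

**Corollary 2 (Polylogarithmic width).** For deep ReLU networks, width $\widetilde O(\gamma^{-14})$ and $\widetilde O(\gamma^{-8})$ checks suffice to sample $\pi_0$ to accuracy $\delta$. For attention, $\widetilde O(\gamma^{-6}+d\gamma^{-4})$ heads and $\widetilde O(d\gamma^{-8})$ checks suffice.

**Remark 1.** The improvement over G&C can be exponential. Take a ReLU network, orthonormal inputs and random labels. The kernel matrix has unit diagonal and a constant off-diagonal entry below one, so $\gamma^2\gtrsim_L1/n$. Corollary 2 gives polynomial time at polynomial width, while $\mathbb E\,p_0\le2^{-n}+nL2^{-m}$.

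**Remark 2 (Probit posteriors).** Append $\xi\sim\mathcal N(0,I_n)$ to the parameters and let $M=\min_i(y_if(\theta;x_i)+\xi_i)$. The $\theta$-marginal of $\pi_0$ is then the Bayesian posterior with probit likelihood. The added terms are linear, so $\kappa$ is unchanged, $G$ grows by at most one, and $B$ grows by $O(\sqrt{\log 2n})$. The proof of Proposition 2 applies with target margin $O(\sqrt{\log 2n})$ in place of one. Thus Corollary 2 also holds for this posterior.

### 5.2 Is the width requirement optimal?

For two layers the exponent is optimal, under the following assumption in the form used by Daniely and Vardi (2021).

**Assumption 2 (Local pseudorandom generators).** For every $s>1$ there are $k$ and $\chi:\{\pm1\}^k\to\{\pm1\}$ with the following property. Draw $z\in\{\pm1\}^N$ uniformly, and draw $N^s$ independent uniform ordered $k$-tuples $S_i$ of distinct indices. No probabilistic polynomial-time algorithm distinguishes $(S_i,\chi(z_{S_i}))_i$ from the same tuples with uniform labels with advantage above $1/3$.

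**Theorem 3 (Hardness).** Fix $\epsilon\in(0,1)$ and consider the two-layer model. Under Assumption 2, no randomized algorithm running in time polynomial in $m$ and the input size solves the following problem. Given training data, a test input $x$, and a number $D$ with
$$p_1\ge2e^{-D},\qquad m\ge D^{2-\epsilon},$$
output a label whose law is within total variation $1/10$ of that of $\operatorname{sign}f(\theta;x)$ for $\theta\sim\pi_0$.

## 6 Proof sketch of Section 4

**Isoperimetry.** Decompose $\mu$ into needles on which $S_1$ occupies the same fraction of $V_b$. Almost all of the mass lies on segments of length $O(\sqrt{D+\Lambda})$ where P1 holds. We use P1 three times.

1. Moving a fraction $1/(2D)$ of the way toward $V_1$ raises the margin by $\Delta$ and costs only a constant factor in volume. Hence a constant fraction of $V_b$ lies in $V_{b+\Delta}$.
2. If a needle met $V_b$ in two distant pieces, the region between them would have much larger Gaussian mass and only slightly smaller margin. Step 1 makes this rare. The relevant length therefore shrinks to $O(\sqrt\Lambda)$, which is what yields the optimal exponent.
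3. At this length the error in P1 is below $\Delta$. A point of $V_{b+\Delta}$ is then joined within $V_b$ to every nearby point of $V_b$, and one-dimensional isoperimetry applies.

**Sampling.** Isoperimetry bounds the mixing time at each level. Step 1 bounds both the number of rejected guesses and the cost of moving up a level.

## 7 Concluding remarks

Near-convexity on short segments controls the global geometry of the interpolating set, and it reduces the cost of Guess & Check to a polynomial in $\log(1/p_1)$. The result concerns networks that are nearly linear around typical weights. Theorem 3 shows that some width requirement is unavoidable. We do not know the optimal exponents for attention or deep ReLU networks, or whether $p_1$ can be replaced by $p_0$ for these architectures.

## A Model calculations

### A.1 Proof of Proposition 1

It suffices to prove P1 and P2 for each function $y_if(\cdot;x_i)$. By Taylor's theorem, P1 holds if its Hessian has norm at most $2\kappa$ on the ball. It also holds if the function is linear plus $\kappa$-Lipschitz there, because the deviation from a chord is then at most
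$$2\kappa u(1-u)\|\theta-\theta'\|\le\kappa u(1-u)(1+\|\theta-\theta'\|^2).$$
In each case we find a set of centers $\theta_0$ of probability at least $3/4$. By continuity, we may take $A$ to be its closure.

**Two-layer network.** The Hessian is block diagonal with norm at most $m^{-1/2}$, and the gradient has norm at most one. The neurons are independent, centered and bounded, so Hoeffding's inequality and a union bound give P3.

**Attention.** Fix a head $(U,W)$, a direction $(U',W')$ and a row $t$. Draw a token $x$ according to the softmax weights of that row, and put
$$c=\langle u_t,x\rangle,\qquad c'=\langle u_t',x\rangle,\qquad v=x_t^\top W'x .$$
The row contributes $\mathbb Ec$ to the output. Its first and second directional derivatives are
$$\mathbb Ec'+\operatorname{Cov}(c,v)\qquad\text{and}\qquad2\operatorname{Cov}(c',v)+\mathbb E[(c-\mathbb Ec)(v-\mathbb Ev)^2].$$
We have $|c|\le\|u_t\|$, $|c'|\le\|u_t'\|$ and $|v|\le\|W'\|_F$. Summing over $t$ bounds both the gradient and the Hessian of the head by $2\sqrt T(1+\|U\|_F)$.

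With probability at least $7/8$ over $\theta_0$, the bounds
$$\max_j\|U_j\|_F\lesssim\sqrt{Td}+\sqrt{\log 2H}+r,\qquad \frac1H\sum_j\|U_j\|_F^2\lesssim Td$$
hold throughout the ball. The full Hessian is block diagonal with a factor $H^{-1/2}$, so the first bound gives $\kappa$. The second gives $G$. Given the $W_j$, the output is a centered Gaussian of variance at most $T$, which gives P3.

**Deep ReLU network.** We follow the perturbation method of Allen-Zhu et al. (2019). Constants may depend on $L$. Put $\ell=\log(2nm)$ and $t=(r^2/m)^{1/3}\le1$. Define the backward vectors
$$q^L=a,\qquad v^l=\sqrt{2/m}\;\mathbf 1\{z^l>0\}\odot q^l,\qquad q^{l-1}=(W^l)^\top v^l .$$
The backpropagated gradient $g(\theta)$ has blocks $v^l(h^{l-1})^\top$ and $h^L$. With probability at least $3/4$, the following hold at $\theta_0$ for all inputs and all $1\le l\le L$.

(a) $\|W^l\|_{\rm op}\le3\sqrt m$ for $l\ge2$, $\|a\|\le2\sqrt m$, $\frac12\le\|h^l\|\le2$, and $|f|\lesssim\sqrt{\log 2n}$. Consequently $\|v^l\|\lesssim1$.

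(b) At most $4tm$ entries of $z^l$ lie in $[-t,t]$.

(c) $\|q^l\|_\infty\lesssim\sqrt\ell$.

Given the earlier layers, the entries of $z^l$ are independent $\mathcal N(0,\|h^{l-1}\|^2)$. In particular, $\|h^l\|^2/\|h^{l-1}\|^2$ is an average of $m$ independent sub-exponential variables of mean one. Bernstein's inequality and Gaussian tail bounds give (a). Each entry lies in $[-t,t]$ with probability at most $2t$, and $tm\ge m^{2/3}$, so Chernoff's bound gives (b).

Claim (c) is immediate for $q^L$. For $l\ge2$, let $\Pi$ be the projection orthogonal to $h^{l-1}$. Since $\langle z^l,v^l\rangle=f$ by homogeneity,
$$q^{l-1}=f\,\frac{h^{l-1}}{\|h^{l-1}\|^2}+(W^l\Pi)^\top v^l .$$
The first term has norm $\lesssim\sqrt\ell$ by (a). Conditioning on $z^l$ and on all other layers fixes $v^l$, while the rows of $W^l\Pi$ remain independent $\mathcal N(0,\Pi)$. The entries of the second term are thus centered Gaussians of variance at most $\|v^l\|^2$. A union bound proves (c).

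Now let bars denote values at any $\theta$ with $\|\theta-\theta_0\|\le r$. We have
$$\|\bar z^l-z^l\|\le2r+4\sqrt m\,\|\bar h^{l-1}-h^{l-1}\|,\qquad \|\bar h^l-h^l\|\le\sqrt{2/m}\,\|\bar z^l-z^l\| .$$
By induction, $\|\bar z^l-z^l\|\lesssim r$ and $\|\bar h^l-h^l\|\lesssim r/\sqrt m\le\sqrt t$.

A neuron changes its activation only if its preactivation starts in $[-t,t]$ or moves by more than $t$. There are $\lesssim tm+r^2/t^2=2tm$ such neurons in each layer. By (c),
$$\|\bar v^l-v^l\|\lesssim\sqrt{t\ell}+\frac{\|\bar q^l-q^l\|}{\sqrt m},\qquad \frac{\|\bar q^{l-1}-q^{l-1}\|}{\sqrt m}\lesssim\frac r{\sqrt m}+\|\bar v^l-v^l\|\quad(l\ge2).$$
Backward induction from $\|\bar q^L-q^L\|\le r$ gives $\|\bar v^l-v^l\|\lesssim\sqrt{t\ell}$. Hence $\|g(\theta)-g(\theta_0)\|\lesssim\sqrt{t\ell}$, while $\|g(\theta_0)\|\lesssim1$.

Along a segment, each preactivation is piecewise polynomial. Outside a finite set it is either nonzero or locally identically zero, so $g$ gives the derivative of $f$ along the segment. Therefore $f-\langle g(\theta_0),\cdot\rangle$ is $O(\sqrt{t\ell})$-Lipschitz on the ball. This gives $\kappa$ and $G$, and (a) gives $B$. ∎

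### A.2 Proof of Proposition 2

With probability at least $1/2$ over $W$, every inner product $\langle\phi_W(x_i),\phi_W(x_j)\rangle$ is within $\gamma^2/2$ of $\mathcal K(x_i,x_j)$. For attention, this is Hoeffding's inequality for $H$ independent terms bounded by $T$. For ReLU, each inner product is conditionally an average of $m$ independent sub-exponential variables. Their mean is the arc-cosine kernel, which is Lipschitz in the preceding Gram entries while the norms stay in $[1/2,2]$. Bernstein's inequality and induction give error $O_L(\sqrt{\log(2n)/m})$, as in Daniely et al. (2016).

Fix such a $W$. The convex hull of the vectors $y_i\phi_W(x_i)$ has distance at least $\gamma/\sqrt2$ from the origin. The unit vector $a_*$ toward its nearest point satisfies $y_i\langle a_*,\phi_W(x_i)\rangle\ge\gamma/\sqrt2$ for all $i$.

The features have bounded norm. Hence the symmetric set
$$E=\{a:\max_i|\langle a,\phi_W(x_i)\rangle|\le B_0\}$$
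has Gaussian mass at least $1/2$ for some $B_0\lesssim_{T}\sqrt{\log 2n}$. With $\rho=\sqrt2(B_0+1)/\gamma$, every $a\in E+\rho a_*$ has margin at least one. By symmetry, this shifted set has mass
$$e^{-\rho^2/2}\,\mathbb E\big[\mathbf 1_E(a)\cosh(\rho\langle a,a_*\rangle)\big]\ge\tfrac12e^{-\rho^2/2}.$$
Thus $p_1\ge\frac14e^{-\rho^2/2}$. ∎

## B Isoperimetric analysis

Assumption 1 is in force throughout Appendices B and C.

### B.1 Useful facts

**Fact 1 (Klartag, 2017, Theorem 1.2, for Gaussian space).** Let $\varphi$ be bounded and measurable with $\int\varphi\,d\mu=0$. There is a random probability measure $\nu$, called a *needle*, such that $\mathbb E\nu=\mu$ and almost surely $\int\varphi\,d\nu=0$. Almost surely, $\nu$ is either a point mass or has density $e^{-\Psi}$, with $\Psi''\ge1$, on an open interval of a line.

**Fact 2.** A needle that is not a point mass is a monotone 1-Lipschitz image of $\mathcal N(0,1)$, and so is its normalized restriction to any interval $I$ (Caffarelli, 2000). Hence it has mass at most $e^{-t^2/2}$ beyond distance $t$ from its median. Since the Gaussian Cheeger constant is $\sqrt{2/\pi}>3/4$, measurable sets $E_1,E_2\subset I$ at distance at least $s$ satisfy
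$$\nu\big(I\setminus(E_1\cup E_2)\big)\ge\tfrac34\,s\min\{\nu(E_1),\nu(E_2)\}.$$

**Fact 3 (Prékopa–Leindler).** Let $u\in(0,1)$. If nonnegative measurable functions on $\mathbb R$ satisfy $F((1-u)x+uy)\ge F_0(x)^{1-u}F_1(y)^u$ for all $x,y$, then $\int F\ge(\int F_0)^{1-u}(\int F_1)^u$.

Put $\tau=e^{-(r/3)^2/2}=e^{-8(D+\Lambda)}$, and let $A'$ be the closed $r/3$-neighborhood of $A$. Gaussian concentration gives $\mu(A')\ge1-\tau/2$. Call a needle *good* if $\nu(A')\ge1/2$. By Markov's inequality, a needle fails to be good with probability at most $\tau$.

Let $J$ be the part of the needle within distance $r/3$ of its median, so that $\nu(J)\ge1-\tau$. On a good needle, $J$ meets $A'$ and therefore lies in a ball of radius $r$ centered in $A$. Thus P1 holds on $J$. By (1), all $x,y\in J$ satisfy
$$\kappa(1+\|x-y\|^2)\le65\kappa(D+\Lambda)\le\tfrac14. \tag{2}$$

### B.2 Key lemmas

**Lemma 1 (Volume growth).** For every $b\le0$,
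$$p_{b+\Delta}\ge\tfrac35\,p_b,\qquad \int\psi_b\,d\mu\le5p_b,\qquad\text{where }\psi_b=e^{-8D(b-M)_+}.$$

*Proof.* Put $\lambda=p_{b+\Delta}/p_b$ and apply Fact 1 to $\mathbf 1_{V_{b+\Delta}}-\lambda\mathbf 1_{V_b}$. Since $\mathbb E[\nu(V_1);\text{good}]\ge p_1-\tau$, some good needle satisfies both
$$\nu(V_{b+\Delta})=\lambda\,\nu(V_b),\qquad \nu(V_1\cap J)\ge p_1-2\tau\ge e^{-D}.$$
Let $u=4\Delta=1/(2D)$. For $x\in V_b\cap J$ and $y\in V_1\cap J$, P1 and (2) give
$$M((1-u)x+uy)\ge b+u(1-b)-u/4\ge b+\Delta .$$
By log-concavity of $\nu$,
$$\nu(V_{b+\Delta})\ge\nu(V_b\cap J)^{1-u}\,\nu(V_1\cap J)^u\ge(\nu(V_b)-\tau)\,e^{-1/2}.$$
As $\nu(V_b)\ge e^{-D}\ge100\tau$, we get $\lambda\ge0.99e^{-1/2}>3/5$.

For the second claim, $\psi_b\le\sum_{k\ge0}e^{-k}\mathbf 1_{V_{b-(k+1)\Delta}}$. Iterating the first claim gives
$$\int\psi_b\,d\mu\le p_b\sum_{k\ge0}e^{-k}(5/3)^{k+1}<5p_b .\qquad∎$$

Fix $b\le0$ and write $w=\nu(V_b)$. Call a needle *regular* if it is good and
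$$w\ge p_b/20,\qquad \nu(V_{b+\Delta})\ge w/5,\qquad \int\psi_b\,d\nu\le50w .$$

**Lemma 2 (Regular needles).** In any decomposition given by Fact 1, $\mathbb E[w;\text{regular}]\ge p_b/3$. Every regular needle contains an interval $I\subset V_b$ with $\nu(I)\ge(1-e^{-\Lambda})w$.

*Proof.* Reweight the law of the needle by $w/p_b$. Under this law, the ratio $\nu(V_{b+\Delta})/w\in[0,1]$ has mean at least $3/5$. It is therefore at least $1/5$ with probability at least $1/2$. Goodness fails with probability at most $\tau/p_b\le1/100$. The first displayed condition fails with probability at most $1/20$. The third fails with probability at most $1/10$, by Lemma 1. This leaves probability at least $0.34$ and proves the first claim.

The second claim is trivial for a point mass. Otherwise, identify the line with $\mathbb R$ and let $q$ be the density of $\nu$. Since $w\ge e^{-D}/10$, we have $\tau\le e^{-\Lambda}w/100$, and so $\nu(V_{b+\Delta}\cap J)\ge w/6$.

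Let $x_*$ be the smallest median of $\nu$ restricted to $V_{b+\Delta}\cap J$. It lies in $J$, and it lies in $V_{b+\Delta}$ because that set is closed. With $\rho=10\sqrt\Lambda$, define
$$E_-=V_{b+\Delta}\cap J\cap(-\infty,x_*],\qquad F_+=V_b\cap J\cap[x_*+\rho,\infty).$$
Then $\nu(E_-)\ge w/12$.

Let $x\in E_-$, $y\in F_+$ and $z=(x+y)/2$. Property P1 gives $M(z)\ge b-\kappa(1+|x-y|^2)/4$. Since $|x-y|\ge1$ and $\kappa D\le1/64$,
$$\psi_b(z)\ge e^{-|x-y|^2/16}.$$
Strong log-concavity gives $q(z)\ge e^{|x-y|^2/8}\sqrt{q(x)q(y)}$. Multiplying the two bounds,
$$\psi_b(z)\,q(z)\ge e^{\rho^2/16}\sqrt{q(x)q(y)} .$$
Fact 3 and regularity now give $50w\ge e^{\rho^2/16}\sqrt{\nu(E_-)\nu(F_+)}$. Therefore
$$\nu(F_+)\le30000\,e^{-12.5\Lambda}\,w\le\tfrac13e^{-\Lambda}w .$$
The same bound holds to the left of $x_*-\rho$. Hence the set $I=V_b\cap J\cap(x_*-\rho,x_*+\rho)$ has mass at least $w-\tau-\frac23e^{-\Lambda}w\ge(1-e^{-\Lambda})w$.

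Finally, (1) implies $\kappa(1+\rho^2)\le101\kappa\Lambda\le\Delta$. For $x\in I$ and $u\in[0,1]$, P1 gives
$$M((1-u)x+ux_*)\ge b+u\Delta-u\kappa(1+\rho^2)\ge b .$$
So $I$ contains the segment from each of its points to $x_*$, and $I$ is an interval. ∎

### B.3 Proof of Theorem 1

Assume $\lambda=\pi_b(S_1)\le\pi_b(S_2)$, so that $\lambda\le1/2$. We may assume $\lambda>e^{-\Lambda}$. Apply Fact 1 to $\mathbf 1_{S_1}-\lambda\mathbf 1_{V_b}$. Almost every regular needle has $\nu(S_1)=\lambda w$, and in particular is not a point mass. Its interval $I$ satisfies
$$\nu(S_1\cap I)\ge(\lambda-e^{-\Lambda})w,\qquad \nu(S_2\cap I)\ge(1-\lambda-e^{-\Lambda})w-\nu(S_3).$$
Fact 2 gives $\nu(S_3)\ge\frac34s\big((\lambda-e^{-\Lambda})w-\nu(S_3)\big)$. Since $s\le1$, this implies $\nu(S_3)\ge\frac37s(\lambda-e^{-\Lambda})w$. Averaging over regular needles and using Lemma 2 proves the inequality.

If $S$ is a measurable union of path components, apply Fact 1 to $\mathbf 1_S-\pi_b(S)\mathbf 1_{V_b}$. The interval $I$ of a regular needle is either contained in $S$ or disjoint from it. Since $\nu(S)=\pi_b(S)w$, the second claim follows. ∎

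## C Sampling analysis

### C.1 Key lemmas

Let $\mathsf Q_b$ be the transition kernel of a step at level $b\le0$, without the cap $R$. Write $\|\cdot\|_1$ for the total mass of the absolute value of a signed measure.

**Fact 4 (Lovász and Simonovits, 1993, Section 1).** Let $\mathsf Q$ be a lazy reversible kernel with atomless stationary law $\pi$, and let $0<s_0<1/2$. Suppose $\int_S\mathsf Q(\theta,S^c)\,d\pi\ge\Phi\,(\pi(S)-s_0)$ whenever $s_0<\pi(S)\le1/2$. From any initial law bounded by $\beta\pi$, the total variation distance to $\pi$ after $K$ steps is at most $\beta(s_0+e^{-K\Phi^2/2})$.

**Lemma 3 (Mixing).** If $0\le\omega\le\pi_b$ is a measure of mass $c$, then $\|\omega\mathsf Q_b^K-c\pi_b\|_1\le4e^{-\Lambda}$.

*Proof.* If $\theta\sim\mu$ and $Y$ is a guess near $\theta$, then $(\theta,Y)$ is exchangeable. The non-lazy move $\mathsf Q'$ is thus a Gibbs update for this pair conditioned on $\theta\in V_b$, and it is reversible for $\pi_b$.

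For two starting points within distance $\alpha$, the laws of $Y$ differ in total variation by at most $\alpha/(\sqrt{2\pi}\tan\alpha)<1/2$. The same bound holds for the next states.

Let $S\subset V_b$ with $\pi_b(S)\le1/2$, and define
$$S_1=\{\theta\in S:\mathsf Q'(\theta,S^c)<\tfrac14\},\qquad S_2=\{\theta\in V_b\setminus S:\mathsf Q'(\theta,S)<\tfrac14\}.$$
These sets are at distance at least $\alpha$. Let $S_3$ be the rest of $V_b$. Both $S_1$ and $S_2$ have mass at least $\pi_b(S)-\pi_b(S_3)$, so Theorem 1 gives $\pi_b(S_3)\ge\frac\alpha8(\pi_b(S)-e^{-\Lambda})$.

By reversibility, the flow of $\mathsf Q'$ out of $S$ is at least $\pi_b(S_3)/8$. Laziness halves it. Apply Fact 4 with $\Phi=\alpha/128$, $s_0=e^{-\Lambda}$ and $\beta=1/c$. ∎

**Lemma 4 (Cost of a step).** If $\theta\sim\pi_b$, the number $X$ of checks in an uncapped step satisfies $\mathbb E\min\{X,R\}\le2$.

*Proof.* Define
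$$F=\min\big\{(M-b+\Delta)_+,\ \Delta,\ G\,(r-\operatorname{dist}(\cdot,A))_+\big\}.$$
This function is $G$-Lipschitz. For a segment inside $\{\operatorname{dist}(\cdot,A)<r\}$, this follows from P2. Any other segment contains a point where the third term vanishes, so both endpoint values lie between zero and $G$ times its length.

We use the Maurey–Pisier argument (Pisier, 1986). For independent $\theta,Z\sim\mu$, put $\theta_t=\cos t\,\theta+\sin t\,Z$. The velocity $\dot\theta_t$ is a standard Gaussian independent of $\theta_t$. Write $F(\theta_\alpha)-F(\theta)=\int_0^\alpha\langle\nabla F(\theta_t),\dot\theta_t\rangle\,dt$, after smoothing $F$ if necessary. Jensen's inequality gives
$$\mathbb E\,e^{\lambda(F(\theta)-F(\theta_\alpha))}\le e^{\lambda^2\alpha^2G^2/2}\qquad\text{for all }\lambda .$$
Thus $F(\theta)-F(\theta_\alpha)\ge\Delta$ has probability at most $e^{-\Delta^2/(2\alpha^2G^2)}=\tau$.

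Now $F=\Delta$ on $V_b\cap A'$, and $F=0$ outside $V_{b-\Delta}$. For $\theta\sim\pi_b$, the guess $Y$ therefore satisfies
$$\mathbb P(Y\notin V_{b-\Delta})\le\frac{3\tau}{2p_b}\le e^{-8\Lambda}.$$

Let $a(y)$ be the probability that a guess near $y$ lies in $V_b$. By exchangeability, $Y$ has density $a/p_b$ with respect to $\mu$. Given $Y$, the expected number of checks is $1/a(Y)$. By Lemma 1,
$$\mathbb E\min\{X,R\}\le\frac{p_{b-\Delta}}{p_b}+Re^{-8\Lambda}\le\frac53+Re^{-8\Lambda}\le2 .\qquad∎$$

### C.2 Proof of Theorem 2

**Accuracy without the cap $R$.** By P3, initialization takes at most two checks on average, and it has law $\pi_{-B}$.

Suppose level $b$ is entered with law $\pi_b$, and put $q=1-\pi_b(V_{b+\Delta})\le2/5$. Let $\omega_k$ be the law after $k$ rounds, restricted to the event that all $k$ rounds were needed. Then $\omega_0=\pi_b$ and
$$\omega_{k+1}=\big(\omega_k|_{V_b\setminus V_{b+\Delta}}\big)\,\mathsf Q_b^K .$$
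Lemma 3 and induction give $\|\omega_k-q^k\pi_b\|_1\le4ke^{-\Lambda}$. The exit law $\sum_{k\le2\Lambda}\omega_k|_{V_{b+\Delta}}$ therefore differs from $\pi_{b+\Delta}$ in $\|\cdot\|_1$ by at most
$$q^{2\Lambda+1}+\sum_{k\le2\Lambda}4ke^{-\Lambda}\le13\Lambda^2e^{-\Lambda}.$$
Restrictions and Markov kernels contract $\|\cdot\|_1$, so these errors add over the $8BD$ levels. The output is within $\eta=104BD\Lambda^2e^{-\Lambda}$ of $\pi_0$.

**Cost and the cap.** There are at most $K_{\rm tot}=16BD\Lambda K$ possible steps. By the preceding comparison, the law just before any one of them, restricted to the event that it is performed, is within $\eta$ of a measure bounded by the corresponding $\pi_b$. By Lemma 4, that step has $\mathbb E\min\{X,R\}\le2+R\eta$.

We have $K_{\rm tot}\lesssim BG^2D^3(D+\Lambda)\Lambda^2$ and $\Lambda^3\lesssim e^{\Lambda/4}$. For a large enough constant $C$, it follows that
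$$R\eta\le1,\qquad \eta+3K_{\rm tot}/R\le\delta .$$
The steps use at most $3K_{\rm tot}$ checks in expectation. By Markov's inequality, the cap changes the run with probability at most $3K_{\rm tot}/R$. This proves the sampling claim. It also proves the same claim for the algorithm stopped at any earlier level.

**Volume.** Write $p_0=p_{-B}\prod_b\pi_b(V_{b+\Delta})$. There are $k_0=8BD+1$ factors, each at least $1/2$. Estimate each by the mean of $k=\lceil20k_0/\delta^2\rceil$ independent indicators. With exact samples, the product is unbiased and has relative variance at most $(1+1/k)^{k_0}-1\le\delta^2/10$. By Chebyshev's inequality, it has the required accuracy with probability at least $9/10$.

Using the sampler with accuracy $1/(10kk_0)$ loses at most another $1/10$. This accuracy is available after increasing $C$. The number of runs is $kk_0=O(B^2D^2/\delta^2)$. ∎

## D Proof of Theorem 3

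We combine an input encoding like that of Daniely and Vardi (2021) with a narrow-teacher argument like that of Buzaglo et al. (2024).

Choose an integer $s>4/\epsilon$ and take $k,\chi$ from Assumption 2. Constants may depend on $k$ and $s$. Let $m=N^s$ and $n=N^s-1$. Encode a tuple $S=(i_1,\dots,i_k)$ as
$$x_S=(e_{i_1},\dots,e_{i_k})/k\in\mathbb R^{kN}.$$
Use the first $n$ tuples for training and the last as the test input.

**The promise holds for pseudorandom labels.** Put $a=k+3$. For $c\in\{\pm1\}^k$, let $w^c$ have entry $a(kc_jz_i-k+1)$ at position $i$ of block $j$. Then $\langle w^c,x_S\rangle$ equals $a$ if $z_S=c$, and is at most $-a$ otherwise. Let $w^0=a\mathbf 1$, so that $\langle w^0,x_S\rangle=a$.

Form a group of $2^{k+1}$ neurons with weights $\chi(c)w^c$ and $\chi(c)w^0$, one pair for each $c$. The signs of their preactivations sum to $2\chi(z_S)$. Changing every weight by at most one changes each preactivation by at most one. After such a change, replacing signs by $\tanh$ alters the sum by at most $2^{k+2}e^{-2(a-1)}\le1$. The sum of the group's outputs, multiplied by $\chi(z_S)$, is therefore at least one for every $S$. A Gaussian group falls within this tolerance with probability at least $e^{-O(N)}$.

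Let $B_0=\sqrt{2\log(2N^k)}$, and require $\lceil(B_0+1)\sqrt m\rceil$ disjoint groups to fall within the tolerance. For large $N$ they fit among the $m$ neurons. By Hoeffding's inequality, with probability at least $1/2$ the remaining neurons contribute at least $-B_0$ to the margin of every tuple. Hence every training set labeled by $z$ satisfies
$$p_1\ge2e^{-D},\qquad D=\big\lceil C'N\sqrt{m\log N}\,\big\rceil=N^{1+s/2+o(1)}.$$
Since $s>4/\epsilon$, we have $m\ge D^{2-\epsilon}$ for large $N$, and $D=o(n)$.

**A sample predicts the test label.** Fix $z$. Let $E$ be the set of weights that misclassify more than a fraction $1/100$ of all tuples. Apart from a null set of ties, each $\theta\in E$ lies in $V_0$ with probability at most $0.99^n$ over the training set. Since $p_0\ge e^{-D}$,
$$\mathbb E\,\pi_0(E)\le e^D\,0.99^n=o(1).$$
An algorithm for the stated problem thus predicts the test label with probability at least $0.89-o(1)$.

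Run it with its polynomial time limit, answering $+1$ if it returns no label, and accept if the prediction is correct. With uniform labels, this test accepts with probability exactly $1/2$. Its advantage is at least $0.39-o(1)>1/3$, contradicting Assumption 2. ∎
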